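\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\rho}{\varrho}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Uniform Error Bounds for Kernel Regression in Closed Loop\\ without the Information Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe learning with kernels relies on error bounds that multiply the Gaussian process standard deviation by a scaling factor. For inputs fixed in advance, a logarithmic factor suffices. For inputs chosen from earlier estimates, the bounds available for general kernels need the square root of the information gain $\gamma_T$, which can grow polynomially in the number $T$ of measurements. For kernel ridge regression, this loss cannot be avoided in general. We show that a different estimate avoids it. For every kernel, we construct an estimate whose uniform error bound holds under every rule that selects inputs from the published estimates. The scaling factor is polylogarithmic in $T$ and in a covering number, and is $O(\log^2T)$ for H\"older continuous kernels in fixed dimension. The noise needs only a finite variance. As consequences, the sufficient sample size for safe Bayesian optimization drops from order $\gamma_T^2/\epsilon^2$ to order $\gamma_T/\epsilon^2$, and the upper confidence bound rule has regret of order $\sqrt{T\gamma_T}$ even if the available inputs react to its decisions, both up to logarithmic factors.
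\end{abstract}

\section{Introduction}

A safe learning algorithm uses its current error bound to decide where it may measure next. When the unknown function $f$ is modeled by a kernel, the bound usually reads
\begin{equation}\label{eq:form}
|f(x)-\mu_t(x)|\le\beta\,\sigma_t(x)\qquad\text{for all inputs $x$ and times $t\le T$},
\end{equation}
where $\mu_t$ is the kernel ridge regression (KRR) estimate and $\sigma_t$ is the Gaussian process posterior standard deviation. The scaling factor $\beta$ governs the resulting guarantees. Regret bounds are proportional to $\beta$ \citep{srinivas}, and the sample size for safe optimization is proportional to $\beta^2$ \citep{sui}.

If the inputs are deterministic, $\beta$ only has to pay for a union bound \citep{vakiliA}. \citet{teutsch} derive uniform bounds of this kind, with logarithmic factors for bounded, sub-Gaussian and sub-exponential noise and polynomial factors for variance-bounded noise. Their intended applications are safe optimization and control. In those applications, however, the estimates determine the inputs, so the assumption of deterministic inputs fails. The bounds that remain valid for general kernels have $\beta$ of order $\sqrt{\gamma_T}$, where $\gamma_T$ is the maximal information gain \citep{abbasi,cg17}. For Mat\'ern kernels, this is a power of $T$.

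\citet{vakiliB} posed the open problem of whether \eqref{eq:form} holds for sequentially chosen inputs with a polylogarithmic $\beta$. For KRR, the answer is negative in general \citep{lattimore,hu}. The sequence of KRR estimates reveals the measurements, so a rule that reads the estimates can steer the inputs toward the accumulated noise. A safe learning algorithm, however, is free to work with another estimate. We therefore ask whether \emph{some} estimate can be published at every step, fed back in any manner, and still satisfy \eqref{eq:form} with a polylogarithmic factor.

\paragraph{Contributions}
We answer this question positively for every kernel. Theorem~\ref{thm:main} gives an estimate that satisfies \eqref{eq:form} in closed loop with probability $1-\delta$, up to a discretization term, with
\[
\beta=O\Big(\log^{3/2}(T)\sqrt{\log(TZ/\delta)}\Big),
\]
where $Z$ is a covering number of the domain. The function $\sigma_t$ is the usual one, computed from all inputs. The estimator receives one measurement per step and has no say in where it is taken. The input rule may be unknown to the estimator, discontinuous, and dependent on $f$. The one restriction is that it sees the measurements only through what the estimator publishes. The theorem requires only a noise variance bound, so it covers independent noise from all four classes of \citet{teutsch}. We also give a version without a horizon, a refined bound for Gaussian noise, and applications to safe optimization and regret minimization.

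\paragraph{Outline}
Section~\ref{sec:setup} defines the closed loop, and Section~\ref{sec:main} contains the estimate and its error bounds. Section~\ref{sec:discuss} relates them to earlier work. Applications follow in Section~\ref{sec:apps} and conclusions in Section~\ref{sec:concl}. Appendix~\ref{app} contains the full proofs.

\paragraph{Notation}
We write $\N_a=\{1,\dots,a\}$ and set $\sgn(0)=0$. The symbols $\ip{\cdot,\cdot}$ and $\norm{\cdot}$ refer to the Euclidean or Hilbert space that contains their arguments, and $v\otimes v$ is the operator $w\mapsto\ip{v,w}v$. The notation $\tilde O$ hides logarithmic factors.

\section{Problem Setup}\label{sec:setup}

Let $k$ be a continuous positive semidefinite kernel on a compact set $\X\subset\R^{n_x}$, normalized so that $k(x,x)\le1$. Let $\mathcal H_k$ be its reproducing kernel Hilbert space and $\phi(x)=k(x,\cdot)$.

\begin{assumption}\label{as:f}
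The unknown function satisfies $f\in\mathcal H_k$ and $\norm f\le B$ for a known $B>0$.
\end{assumption}

In round $t$, an input $x_t\in\X$ is selected. The estimator receives $x_t$ and the output $y_t=f(x_t)+M_t$, and then publishes a function $\hat\mu_t:\X\to\R$. It may also release some of the outputs. We set $\hat\mu_0=0$.

\begin{assumption}\label{as:noise}
Given $x_t$ and all that precedes the measurement, $M_t$ has a law $Q_t(\cdot\mid x_t)$ that depends only on $t$ and $x_t$. These laws are unknown, have mean zero, and have variance at most a known $\sigma_M^2$.
\end{assumption}

\begin{assumption}[Closed loop]\label{as:loop}
The input $x_t$ is a measurable function of $x_1,\dots,x_{t-1}$, of $\hat\mu_0,\dots,\hat\mu_{t-1}$, of the outputs released so far, and of a random element $\omega_0$ that is independent of the randomness of the noise and of the estimator.
\end{assumption}

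The function in Assumption~\ref{as:loop} is arbitrary and may depend on $f$. It can thus describe an acquisition rule, a controller together with its plant, or an adversary.

For $\rho>0$, let $\mathbf K_t=[k(x_i,x_{i'})]_{i,i'\le t}$ and $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$. The KRR weights are $\mathbf h_t(x)=(\mathbf K_t+\rho^2I)^{-1}\mathbf k_t(x)$. With $G_t=\sum_{i\le t}\phi(x_i)\otimes\phi(x_i)$, the posterior variance is
\begin{equation}\label{eq:var}
\sigma_t^2(x)=k(x,x)-\mathbf k_t(x)^\top\mathbf h_t(x)=\ip{\phi(x),(I+\rho^{-2}G_t)^{-1}\phi(x)}.
\end{equation}
It depends on the inputs alone and is therefore available to the input rule. The maximal information gain is $\gamma_T=\max_{x_1,\dots,x_T}\frac12\ln\det(I+\mathbf K_T)$.

Finally, fix an ordered grid $\X_\zeta\subset\X$ of $Z$ points and a measurable map $x\mapsto[x]\in\X_\zeta$ with $\norm{\phi(x)-\phi([x])}\le\zeta$. By Assumption~\ref{as:f} and \eqref{eq:var},
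\begin{equation}\label{eq:grid}
|f(x)-f([x])|\le B\zeta,\qquad|\sigma_t(x)-\sigma_t([x])|\le\zeta.
\end{equation}
For finite $\X$, one can take $\zeta=0$. For a H\"older continuous kernel in fixed dimension, $\zeta=1/T$ is possible with $\ln Z=O(\ln T)$.

\section{Main Results}\label{sec:main}

Fix a horizon $T$, a confidence parameter $\delta\in(0,1)$, and the share $\pi\in(0,1]$ of outputs that the estimator keeps to itself. The main case is $\pi=1$. Put
\begin{equation}\label{eq:par}
J=\lceil\log_2T\rceil+2,\qquad L=\lceil\ln(6TJZ/\delta)\rceil,\qquad S=\sqrt{B^2+\sigma_M^2},\qquad\tilde y_i=y_i/S.
\end{equation}
The estimator splits the data into $J$ folds. For each pair of consecutive folds, it maintains an offset that tracks the difference of their estimates. It publishes the estimate of the first fold plus all offsets. The result is close to the estimate of the last fold, although, as we will show, with high probability the last fold never triggers a change.

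\paragraph{Folds}
After $x_t$ is selected, draw an independent label $j_t$, equal to each $j\in\N_J$ with probability $\pi/J$ and to $0$ otherwise. Outputs with label $0$ are released. For $j\in\N_J$, let $I_j=\{i\in\N_T:j_i=j\}$ and
\[
U_t^j=L\,I+\sum_{i\in I_j,\,i\le t}\phi(x_i)\otimes\phi(x_i),\qquad s_t(x)=\max_{j\in\N_J}\ip{\phi(x),(U_t^j)^{-1}\phi(x)}^{1/2}.
\]
For $z\in\X_\zeta$, the rescaled KRR weights $u^j=u^j(t,z)\in\R^T$ of fold $j$ are
\begin{equation}\label{eq:u}
u^j_i=\frac{\sqrt L}{s_t(z)}\ip{\phi(z),(U_t^j)^{-1}\phi(x_i)}\quad\text{for }i\in I_j,\ i\le t.
\end{equation}
All other entries are zero, and $u^j=0$ if $s_t(z)=0$. The following lemma shows that splitting loses little, even for adaptive inputs.

\begin{lemma}\label{lem:folds}
With probability at least $1-2TJe^{-L}$, for all $t\in\N_T$, $x\in\X$ and $\rho>0$,
\[
s_t(x)\le\sqrt{2eJ/\pi}\;\frac{\sigma_t(x)}{\min\{\rho,1\}}.
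\]
\end{lemma}
\begin{proof}[Proof sketch]
The trace of a high power of the ratio between the full design operator and $U_t^j$ has small drift. See Appendix~\ref{app:folds}.
\end{proof}

\paragraph{Links}
Link $l\in\N_{J-1}$ connects folds $l$ and $l+1$. It stores a vector $a^l\in\R^T$, initially zero. Let $b_i^l$ be the largest value that $|a_i^l|$ has taken so far, and let
\begin{equation}\label{eq:cp}
c_i=2\max_l b_i^l,\qquad p_i^l=8a_i^l-4b_i^l\sgn(a_i^l).
\end{equation}
For a pair $(t,z)$, the current state defines the truncated fold estimates $R^j$, the offsets $O^l$ and the residuals $r^l$:
\begin{equation}\label{eq:R}
\begin{gathered}
R^j=\sum_{i\le t}u_i^j\,\tilde y_i\,\ind{\max\{c_i,|u_i^j|\}\,|\tilde y_i|\le1},\\
O^l=16\ip{u^{l+1}-u^l,\,p^l},\qquad r^l=R^{l+1}-R^l-O^l.
\end{gathered}
\end{equation}

\paragraph{Estimate}
After receiving $y_t$, the estimator performs two steps.
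\begin{enumerate}
\item While some $(l,z)\in\N_{J-1}\times\X_\zeta$ has $|r^l(t,z)|>146L$, take the first such pair in lexicographic order, make the \emph{correction}
\begin{equation}\label{eq:update}
a^l\leftarrow a^l+\sgn\big(r^l(t,z)\big)\big(u^{l+1}(t,z)-u^l(t,z)\big),
\end{equation}
and recompute $b^l$, \eqref{eq:cp} and \eqref{eq:R}.
\item Publish, with $z=[x]$,
\begin{equation}\label{eq:est}
\hat\mu_t(x)=\frac{S\,s_t(z)}{\sqrt L}\Big(R^1(t,z)+\sum_{l=1}^{J-1}O^l(t,z)\Big).
\end{equation}
\end{enumerate}

\begin{theorem}[Closed-loop uniform error bound]\label{thm:main}
The estimator makes at most $T$ corrections in total. Under Assumptions~\ref{as:f}--\ref{as:loop}, for every $\rho>0$,
\begin{equation}\label{eq:main}
\mathbb P\big[\forall x\in\X,\ t\in\N_T:\ |f(x)-\hat\mu_t(x)|\le\beta\,\sigma_t(x)+(\beta+B)\zeta\big]\ge1-\delta,
\end{equation}
where
\begin{equation}\label{eq:beta}
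\beta=\frac{341\sqrt{B^2+\sigma_M^2}}{\min\{\rho,1\}}\,J^{3/2}\sqrt{L/\pi}.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
The whole closed loop can be replayed from the folds below $j$ and the list of corrections on links $l\ge j-1$. Each list entry takes about $L$ nats to describe. This limits how strongly the inputs can be correlated with the noise in folds $j,\dots,J$. On the other hand, each correction on a link $l\ge j$ supplies evidence of such a correlation, worth a large multiple of $L$ nats. Comparing the two amounts shows that the activity on links $l\ge j$ is at most half of that on links $l\ge j-1$. Since $J>\log_2T$, the last link is never corrected. The run then coincides with a replay that never reads the last fold, so a bound for deterministic inputs applies to $R^J$. By step~1, the bracket in \eqref{eq:est} is within $146(J-1)L$ of $R^J$. The particular form of $p^l$ pays for the bias caused by truncation. The full proof is in Appendix~\ref{app:main}.
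\end{proof}

\subsection{Unbounded Horizon}

Let $Z(\zeta)$ denote the smallest size of a grid with constant $\zeta$.

\begin{corollary}\label{cor:anytime}
There is an estimator that needs no horizon and releases no outputs, with the following property under Assumptions~\ref{as:f}--\ref{as:loop}. With probability at least $1-\delta$, for all $x\in\X$ and $t\in\N$,
\[
|f(x)-\hat\mu_t(x)|\le\beta_t\sigma_t(x)+\frac{\beta_t+B}{t},\qquad
\beta_t=\frac{C\,S}{\min\{\rho,1\}}\ln^{3/2}(2t)\,\ln\ln(16t)\sqrt{\ln\frac{2tZ(1/(4t^2))}{\delta}},
\]
where $C$ is an absolute constant.
\end{corollary}
\begin{proof}[Proof sketch]
Reserve a share of the data for each horizon $2^{2^n}$. See Appendix~\ref{app:anytime}.
\end{proof}

\subsection{Gaussian Noise}

For Gaussian noise, the estimate can be ordinary KRR applied to modified outputs. The bound then separates exploration from noise in the same way as the bounds of \citet{teutsch}. Let $\tilde\sigma_t^2(x)=\sigma_t^2(x)-\rho^2\norm{\mathbf h_t(x)}^2$.

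\begin{proposition}\label{prop:gauss}
Let the $M_t$ be i.i.d.\ $\mathcal N(0,\sigma_M^2)$ with $\sigma_M>0$ known, and fix $\rho>0$. There is an estimator that releases no outputs and publishes $\hat\mu_t(x)=\mathbf h_t([x])^\top\hat{\mathbf y}_t$ for some $\hat{\mathbf y}_t\in\R^t$, with the following property under Assumptions~\ref{as:f} and~\ref{as:loop}. With probability at least $1-\delta$, for all $x\in\X$ and $t\in\N_T$,
\[
|f(x)-\hat\mu_t(x)|\le B\tilde\sigma_t([x])+6J^{3/2}\sqrt L\,\sigma_M\norm{\mathbf h_t([x])}+B\zeta.
\]
\end{proposition}
\begin{proof}[Proof sketch]
Artificial noise turns each output into $J$ independent copies, which replace the folds. No truncation is needed. See Appendix~\ref{app:gauss}, which shows the mechanism in its simplest form.
\end{proof}

\subsection{Remarks}

The factor $\sqrt L$ is the usual cost of a union bound over the grid and is already present for deterministic inputs. Closing the loop adds a factor of order $\log^{3/2}T$. All quantities above can be computed from kernel evaluations in time polynomial in $T$ and $Z$.

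The results concern the order of growth. The constants are large, and for moderate $T$ the classical bounds will be numerically smaller. The factor $B/\rho$ in \eqref{eq:beta} is also conservative when $\rho$ and $\sigma_M$ are small; Proposition~\ref{prop:gauss} removes it only for Gaussian noise. Our assumptions exclude correlated noise. They also exclude noise that reaches later inputs without passing through the estimator, as when $y_t$ is itself the next state of a dynamical system.

\section{Discussion and Related Work}\label{sec:discuss}

\paragraph{Bounds for Adaptive Inputs}
The self-normalized bounds of \citet{abbasi} and \citet{cg17}, and their refinements \citep{whitehouse,flynn}, allow the inputs to depend on the raw outputs. They all contain a log-determinant, which can be as large as the information gain. \citet{lattimore} shows that this is necessary for least squares in continuous time. \citet{hu} give a discrete-time lower bound for a kernel with polynomially growing information gain. Theorem~\ref{thm:main} is compatible with these results. The KRR estimates determine every $y_t$ with $k(x_t,x_t)>0$, so for KRR, Assumption~\ref{as:loop} hides nothing. We obtain the inequality requested by \citet{vakiliB} by changing the estimate that is fed back. Online debiasing \citep{deshpande,khamaru} also changes the estimate, with the aim of asymptotic normality in finite-dimensional models.

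\paragraph{Algorithms That Control Their Inputs}
Regret $\tilde O(\sqrt{T\gamma_T})$ is known for algorithms that choose the inputs of each layer or batch independently of its own noise \citep{auer,valko,camilleri,li}. That argument does not apply when the admissible inputs depend on the current estimates, as a growing safe set does. Local models on a partition of the domain give improved closed-loop bounds for Mat\'ern kernels \citep{janz}. Our result uses no such structure of the kernel and leaves the choice of inputs to the user.

\paragraph{Adaptive Data Analysis}
Consulting a holdout set only to report large disagreements, and taking a union bound over the possible reports, is due to \citet{blum} and \citet{dwork}. Correcting a public model on violated queries goes back to \citet{hardt}. \citet{neel} reduce the bias of adaptively collected data by hiding the observations through differential privacy. The guarantees for a single holdout deteriorate polynomially in the number of reports. The new step here is to chain holdouts and to prove that the activity contracts from each link to the next, which removes this dependence.

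\paragraph{Heavy Tails and Other Tools}
Our treatment of finite variance follows the exponential moment method of \citet{catoni}. Related robust kernel estimates appear in \citet{cg19} and \citet{camilleri}. The offset in \eqref{eq:cp} comes from the pathwise Doob inequality of \citet{acciaio}. The proof of Lemma~\ref{lem:folds} is a matrix potential argument in the spirit of online row sampling \citep{cohen}. The splitting of Gaussian outputs is a standard device of selective inference \citep{rasines}.

\section{Applications}\label{sec:apps}

We take $\pi=\rho=1$ and $\beta$ from \eqref{eq:beta}. The inequality in \eqref{eq:main} also holds at $t=0$, since $\beta\ge B$. Because $v\le\ln(1+v)/\ln2$ on $[0,1]$, every input sequence satisfies the standard estimate \citep{srinivas}
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\sigma_{t-1}^2(x_t)\le\frac{\ln\det(I+\mathbf K_T)}{\ln2}\le3\gamma_T.
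\end{equation}

\subsection{Safe Bayesian Optimization}

We use the setting of \citet{sui}. The domain is finite, so $\zeta=0$, and $f$ has a known Lipschitz constant $L_f$. An input is safe if $f(x)\ge0$, and a nonempty safe set $\mathcal S_0$ is given. For $g:\X\to\R$, let $\mathcal R(\mathcal S,g)$ be the smallest superset of $\mathcal S$ that contains $x$ whenever it contains some $x'$ with $g(x')\ge L_f\norm{x-x'}$. The benchmark is $\mathcal R(\mathcal S_0,f-\epsilon)$, the region that can be certified with a margin of $\epsilon>0$.

Consider the rule that measures at $x_{t+1}\in\arg\max_{x\in\mathcal S_t}\sigma_t(x)$, where $\mathcal S_t=\mathcal R(\mathcal S_{t-1},\hat\mu_t-\beta\sigma_t)$ for $t\ge1$. It stops at the first $t$ with $2\beta\max_{\mathcal S_t}\sigma_t\le\epsilon$ and returns a maximizer $\hat x$ of $\hat\mu_t$ on $\mathcal S_t$.

\begin{corollary}\label{cor:safe}
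Let Assumptions~\ref{as:f} and~\ref{as:noise} hold, and let $T\ge12\beta^2\gamma_T/\epsilon^2$. Then the rule stops after fewer than $T$ measurements. With probability at least $1-\delta$, all inputs and $\hat x$ are safe, the final set contains $\mathcal R(\mathcal S_0,f-\epsilon)$, and $f(\hat x)\ge\max_{\mathcal R(\mathcal S_0,f-\epsilon)}f-\epsilon$.
\end{corollary}
\begin{proof}
If the rule took $T$ measurements, the sum in \eqref{eq:sum} would exceed $T\epsilon^2/(4\beta^2)\ge3\gamma_T$. The rule, continued arbitrarily after stopping, satisfies Assumption~\ref{as:loop}. On the event in \eqref{eq:main}, we have $\hat\mu_t-\beta\sigma_t\le f$, so each $\mathcal S_t$ is safe by induction. At the stopping time, $\hat\mu_t-\beta\sigma_t\ge f-\epsilon$ on $\mathcal S_t$. For $t\ge1$, this gives $\mathcal R(\mathcal S_t,f-\epsilon)=\mathcal S_t$. For $t=0$, the same holds because then $f\le\epsilon/2$ on $\mathcal S_0$. Hence $\mathcal S_t$ contains the benchmark set. The last claim follows from $|\hat\mu_t-f|\le\epsilon/2$ on $\mathcal S_t$.
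\end{proof}

With the self-normalized bound, the same argument requires $T\gtrsim\gamma_T^2/\epsilon^2$. For the Mat\'ern kernel of smoothness $\nu$ on a cube, $\gamma_T$ has order $T^{n_x/(2\nu+n_x)}$ \citep[see][Table~1]{ma}. At fixed $\rho$, that condition therefore has no solution for small $\epsilon$ when $\nu\le n_x/2$. For every $\nu>0$ and every finite subset of the cube, Corollary~\ref{cor:safe} gives $T=\tilde O(\epsilon^{-2-n_x/\nu})$. This exponent is necessary for optimization on the cube even without a safety constraint \citep{scarlett}.

\subsection{Regret with Reactive Input Sets}

Suppose that in round $t$ an environment offers a nonempty set $\mathcal A_t\subset\X$. The set may depend on $f$ and on the information listed in Assumption~\ref{as:loop}. Let $x_t$ maximize $\hat\mu_{t-1}(x)+\beta\sigma_{t-1}([x])$ over $\mathcal A_t$.

\begin{corollary}\label{cor:ucb}
Under Assumptions~\ref{as:f} and~\ref{as:noise}, with $\zeta\le1/T$ and with probability at least $1-\delta$,
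\[
\sum_{t=1}^T\Big(\sup_{\mathcal A_t}f-f(x_t)\Big)\le2\beta\sqrt{3T\gamma_T}+2(\beta+B).
\]
\end{corollary}
\begin{proof}
On the grid, the error bound holds without a discretization term; see \eqref{eq:ongrid}. With \eqref{eq:grid}, the $t$-th summand is thus at most $2\beta\sigma_{t-1}(x_t)+2(\beta+B)\zeta$. Apply the Cauchy--Schwarz inequality and \eqref{eq:sum}.
\end{proof}

For every nonconstant continuous kernel, \citet{ma} prove a lower bound $\Omega(\sqrt{T\gamma_T/\log T})$, already for $\mathcal A_t=\X$ and Gaussian noise. Corollary~\ref{cor:ucb} is thus optimal up to logarithmic factors for every nonconstant H\"older continuous kernel.

\section{Conclusions}\label{sec:concl}

The factor $\sqrt{\gamma_T}$ in closed-loop error bounds can be replaced by a polylogarithmic factor if a suitable estimate is fed back. This holds for every kernel with polynomial covering numbers and for noise with only a finite variance. The main open questions are how far the factor $\log^{3/2}T$ and the constants can be reduced, and whether similar bounds hold for correlated noise.

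\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:folds}}\label{app:folds}

Fix $j\in\N_J$. Write $U_t=U_t^j$ and $q=\pi/J$, and define
\[
V_t=L\,I+\tfrac q2G_t,\qquad\Psi_t=\tr\big((U_t^{-1}V_t)^L-I\big).
\]
Both $U_t$ and $V_t$ equal $L\,I$ on the orthogonal complement of $\phi(x_1),\dots,\phi(x_t)$. Hence $\Psi_t$ can be computed on any finite-dimensional space containing these vectors, and we work on such a space.

Condition on the past and on $x_t$, but not on $j_t$. Put $v=U_{t-1}^{-1/2}\phi(x_t)$ and $C=U_{t-1}^{-1/2}V_tU_{t-1}^{-1/2}$. Then $\norm v^2\le1/L$, and we may assume $v\ne0$.

First replace $V_{t-1}$ by $V_t$. Since $C\mapsto\tr C^L$ is convex on positive semidefinite matrices, this increases $\Psi$ by
\[
\tr C^L-\tr\big(C-\tfrac q2\,v\otimes v\big)^L\le\tfrac{qL}2\ip{v,C^{L-1}v}.
\]
With probability $q$, the operator $U_{t-1}$ is then updated too. This replaces $\tr C^L$ by $\tr(PC)^L$, where $P=(I+v\otimes v)^{-1}$. The inequality of \citet{lieb} states that $\tr(PC)^L\le\tr(P^LC^L)$ for positive semidefinite $P,C$ and integers $L\ge1$. Therefore,
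\[
\tr(PC)^L\le\tr C^L-\frac{1-(1+\norm v^2)^{-L}}{\norm v^2}\ip{v,C^Lv}\le\tr C^L-\tfrac L2\ip{v,C^Lv},
\]
where we used $(1+\norm v^2)^L\ge1+L\norm v^2$ and $L\norm v^2\le1$. Since $\lambda^{L-1}-\lambda^L\le1$ for $\lambda\ge0$, the conditional expectation of $\Psi_t-\Psi_{t-1}$ is at most $\frac{qL}2\ip{v,(C^{L-1}-C^L)v}\le1$.

Let $\lambda_t$ be the largest eigenvalue of $U_t^{-1}V_t$ on the span of the first $t$ features, or zero if this span is trivial. The span has dimension at most $t$, so $\Psi_t\ge\lambda_t^L-t$. Thus $\Psi_t+2T-t\ge\lambda_t^L$ is a nonnegative supermartingale for $t\le T$, starting at $2T$. By Ville's inequality, $\lambda_t\le e$ for all $t\le T$, except with probability $2Te^{-L}$. On that event $U_t\succeq V_t/e$, and since $2L/q\ge1$,
\[
\ip{\phi(x),U_t^{-1}\phi(x)}\le\frac{2e}q\ip{\phi(x),(I+G_t)^{-1}\phi(x)}\le\frac{2e}q\,\frac{\sigma_t^2(x)}{\min\{\rho^2,1\}}
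\]
by \eqref{eq:var}. A union bound over $j$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with deterministic facts. Let $m_i=f(x_i)/S$. For all inputs and labels, and all $j,t,z$ with $s_t(z)>0$,
\begin{equation}\label{eq:weights}
\norm{u^j}^2\le L,\qquad\Big|\ip{u^j,m}-\frac{\sqrt L\,f(z)}{S\,s_t(z)}\Big|\le L.
\end{equation}
To see this, let $U=U_t^j$ and $h_i=\ip{\phi(z),U^{-1}\phi(x_i)}$ for $i\in I_j$, $i\le t$. Then
\[
\sum_ih_i^2=\ip{\phi(z),U^{-1}(U-L\,I)U^{-1}\phi(z)}\le s_t^2(z)
\]
and, since $U\succeq L\,I$,
\[
\Big|f(z)-\sum_ih_if(x_i)\Big|=L\,|\ip{\phi(z),U^{-1}f}|\le\sqrt L\,B\,s_t(z).
\]
Rescaling and using $B\le S$ gives \eqref{eq:weights}. If $s_t(z)=0$, then $\phi(z)=0$, all weights vanish, and $\hat\mu_t(z)=f(z)=0$. Such points need no further attention.

The next lemma is a form of the pathwise Doob inequality \citep{acciaio}.

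\begin{lemma}\label{lem:doob}
Let $a_0=0$ and $a_\kappa=a_{\kappa-1}+d_\kappa$ be real numbers. Put $b_\kappa=\max_{\kappa'\le\kappa}|a_{\kappa'}|$ and $p_\kappa=8a_\kappa-4b_\kappa\sgn(a_\kappa)$. Then $\sum_{\kappa=1}^np_{\kappa-1}d_\kappa\ge b_n^2-4\sum_{\kappa=1}^nd_\kappa^2$.
\end{lemma}
\begin{proof}
We have $\sgn(a_{\kappa-1})d_\kappa\le|a_\kappa|-|a_{\kappa-1}|$, and $|a_\kappa|=b_\kappa$ whenever $b_\kappa>b_{\kappa-1}$. Summation by parts gives
\[
\sum_\kappa b_{\kappa-1}\sgn(a_{\kappa-1})d_\kappa\le b_n|a_n|-\sum_\kappa b_\kappa(b_\kappa-b_{\kappa-1})\le b_n|a_n|-\tfrac12b_n^2.
\]
Also $8\sum_\kappa a_{\kappa-1}d_\kappa=4a_n^2-4\sum_\kappa d_\kappa^2$. The claim follows from $4a_n^2-4b_n|a_n|+2b_n^2\ge b_n^2$.
\end{proof}

An \emph{update} of link $l$ adds $\pm(u^{l+1}(t,z)-u^l(t,z))$ to $a^l$, where $t$ is the current round. We call it \emph{triggered} if $|r^l(t,z)|>146L$ just before it and its sign is that of $r^l(t,z)$. All updates of the estimator are triggered, but we will also consider runs with other updates.

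Take any finite sequence of updates. Let $d_1,\dots,d_{n_l}\in\R^T$ be the increments of link $l$. Let $\tau_{\kappa,i}$ be the maximum of $|d_{\kappa,i}|$ and the value of $c_i$ just before the $\kappa$-th of these increments. Define
\[
g_i^l(y)=y\sum_{\kappa=1}^{n_l}d_{\kappa,i}\,\ind{\tau_{\kappa,i}|y|\le1},\qquad y\in\R.
\]
Both $g_i^l$ and $b_i^l$ vanish unless $i\in I_l\cup I_{l+1}$. In particular, each index $i$ is affected by at most two links.

\begin{lemma}\label{lem:book}
Let $a^l$, $b^l$ and $c$ denote the values at the end of the sequence.
\begin{enumerate}
\item[(a)] For all $y$, we have $|g_i^l(y)|\le\min\{3/2,\,b_i^l|y|\}$ and $|g_i^l(y)-a_i^ly|\le2b_i^lc_iy^2$.
\item[(b)] $\ip{a^l,m}\le2Ln_l$.
\item[(c)] If all updates of link $l$ are triggered, then $\sum_ig_i^l(\tilde y_i)\ge16\norm{b^l}^2+18Ln_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $i$, and let $a_\kappa$ be the value of $a_i^l$ after the $\kappa$-th increment. The number $c_i$ never decreases. After that increment, it is at least $|a_\kappa|+|a_{\kappa-1}|\ge|d_{\kappa,i}|$, and hence at least $\tau_{\kappa,i}$. So $\tau_{\kappa,i}$ is nondecreasing in $\kappa$ and at most the final $c_i$.

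It follows that $g_i^l(y)=a_\kappa y$, where $\kappa$ is the last index with $\tau_{\kappa,i}|y|\le1$, or $\kappa=0$ if there is none. For $\kappa\ge1$, we have $|a_\kappa|\le|a_{\kappa-1}|+|d_{\kappa,i}|\le\frac32\tau_{\kappa,i}$. Together with $|a_\kappa|\le b_i^l$, this proves the first bound. If $c_i|y|\le1$, then $g_i^l(y)=a_i^ly$. Otherwise $|g_i^l(y)-a_i^ly|\le2b_i^l|y|\le2b_i^lc_iy^2$.

(b) By \eqref{eq:weights}, $|\ip{d_\kappa,m}|\le2L$ for every $\kappa$.

(c) The vectors $u^l$ and $u^{l+1}$ have disjoint supports. The trigger condition for the $\kappa$-th increment therefore reads
\[
\sum_id_{\kappa,i}\,\tilde y_i\,\ind{\tau_{\kappa,i}|\tilde y_i|\le1}>146L+16\ip{d_\kappa,p^l_{\kappa-1}},
\]
where $p^l_{\kappa-1}$ is the vector $p^l$ before the increment. Sum over $\kappa$. Lemma~\ref{lem:doob}, applied to each coordinate, and $\norm{d_\kappa}^2\le2L$ give $\sum_\kappa\ip{d_\kappa,p^l_{\kappa-1}}\ge\norm{b^l}^2-8Ln_l$. Since $146-128=18$, the claim follows.
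\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $j\in\N_{J-1}$, define
\[
A_j=\sum_{l\ge j}\norm{b^l}^2,\qquad N_j=\sum_{l\ge j}n_l,\qquad E_j=A_j+LN_j.
\]
Parts (a) and (c) of Lemma~\ref{lem:book} show that, at every moment of the true run,
\begin{equation}\label{eq:E1}
16E_1\le3T.
\end{equation}
In particular, step~1 terminates, and there are at most $T$ corrections in total. From now on, $A_j$, $N_j$ and $E_j$ refer to the end of round $T$.

\emph{Step 1: Replays.}
By Assumption~\ref{as:noise}, we may generate $M_t$ by applying the quantile function of $Q_t(\cdot\mid x_t)$ to a uniform variable $\xi_t$. Here $\omega_0$, the labels and the $\xi_t$ are mutually independent. For $j\in\{2,\dots,J\}$, let $\mathcal G_j$ be the $\sigma$-algebra generated by $\omega_0$, all labels, and the $\xi_t$ with $j_t<j$. Given $\mathcal G_j$, the remaining $\xi_t$ are independent and uniform.

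A \emph{$j$-transcript} is a finite list $w$ of entries $(t,l,z,\pm)$ with $t\in\N_T$, $j-1\le l\le J-1$ and $z\in\X_\zeta$. Its length is $|w|$. The \emph{replay} $(j,w)$ runs the closed loop with the same input rule and the same $\omega_0$, labels and $\xi_t$. The only change is that step~1 of round $t$ repeats the following until it ends.
\begin{itemize}
\item If some pair $(l,z)$ with $l\le j-2$ has $|r^l(t,z)|>146L$, correct the first such pair as in \eqref{eq:update}.
\item Otherwise, if the first unused entry of $w$ belongs to round $t$, perform the update that it specifies.
\item Otherwise, end step~1.
\end{itemize}
A replay has finitely many updates: at most $|w|$ on links $l\ge j-1$, and at most $T$ on each other link by Lemma~\ref{lem:book}(a,c). Replays have two further properties.

First, a replay never reads an output with label $j$ or higher. Indeed, the weights depend only on inputs and labels, the residuals with $l\le j-2$ involve only folds below $j$, and \eqref{eq:est} involves only the outputs of fold~$1$ and the link states. By Assumption~\ref{as:loop} and induction over the run, all inputs and updates of the replay are $\mathcal G_j$-measurable, and so are its functions $g_i^l$. Given $\mathcal G_j$, its normalized outputs $\tilde y_i$ with $j_i\ge j$ are thus independent, with mean $m_i$ and second moment at most $1$.

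Second, if $w$ lists the corrections that the true run makes on links $l\ge j-1$, then the replay $(j,w)$ equals the true run. This follows by induction over the run, because the estimator always corrects the lowest violated link first.

\emph{Step 2: A tail bound for one replay.}
Fix $j\in\{2,\dots,J-1\}$ and a $j$-transcript $w$. In this step, all quantities belong to the replay $(j,w)$, and all expectations are conditional on $\mathcal G_j$. Put $g_i=\sum_{l\ge j}g_i^l$. This function vanishes unless $j_i\ge j$. For such $i$, let $\alpha_i\ge\alpha_i'\ge0$ be the two possibly nonzero values of $b_i^l$. They belong to links $l\ge j-1$, and $c_i=2\alpha_i$. Lemma~\ref{lem:book}(a,b) gives $|g_i|\le3$ and
\begin{align*}
\sum_i\E g_i(\tilde y_i)&\le2LN_j+\sum_{i:\,j_i\ge j}4\alpha_i(\alpha_i+\alpha_i')\le2LN_j+6A_{j-1},\\
\sum_i\E g_i(\tilde y_i)^2&\le2A_j.
\end{align*}
By independence and the inequality $e^v\le1+v+v^2$ for $|v|\le1$,
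\[
\E\exp\Big(\tfrac14\sum_ig_i(\tilde y_i)\Big)\le\exp\Big(\tfrac14\big(2LN_j+6A_{j-1}+\tfrac12A_j\big)\Big).
\]
Markov's inequality and $A_j\le A_{j-1}$ now show that, except with probability $e^{-L(|w|+1)}$,
\begin{equation}\label{eq:tail}
\sum_ig_i(\tilde y_i)\le2LN_j+7A_{j-1}+4L(|w|+1).
\end{equation}

\emph{Step 3: Contraction along the chain.}
A transcript entry has at most $2TJZ\le e^L/2$ possible values. Hence $\sum_we^{-L(|w|+1)}\le2e^{-L}$ for each $j$. Except with probability $2Je^{-L}$, inequality \eqref{eq:tail} therefore holds for all $j\in\{2,\dots,J-1\}$ and all $w$ simultaneously.

On this event, take for $w$ the $j$-transcript of the true run, which has length $N_{j-1}$. All updates of the true run are triggered, so Lemma~\ref{lem:book}(c) and \eqref{eq:tail} give
\[
16A_j+18LN_j\le2LN_j+7A_{j-1}+4L(N_{j-1}+1).
\]
If $N_{j-1}\ge1$, this implies $16E_j\le8E_{j-1}$. If $N_{j-1}=0$, then $E_j=0$. In both cases $E_j\le E_{j-1}/2$. By \eqref{eq:E1} and \eqref{eq:par},
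\[
E_{J-1}\le2^{-(J-2)}\cdot\frac{3T}{16}<1.
\]
So the last link is never corrected, and the true run equals the replay $(J,\emptyset)$.

\emph{Step 4: The last fold.}
In the replay $(J,\emptyset)$, we have $c_i=0$ for $i\in I_J$, and every $u^J(t,z)$ is $\mathcal G_J$-measurable. Thus $R^J=\sum_i\psi(u_i^J\tilde y_i)$ with $\psi(v)=v\ind{|v|\le1}$. The function $\psi$ is odd and satisfies $e^{\psi(v)}\le1+v+v^2$ for all real $v$. By \eqref{eq:weights},
\[
\E\big[\exp\big(\pm(R^J-\ip{u^J,m})\big)\,\big|\,\mathcal G_J\big]\le e^{\norm{u^J}^2}\le e^L.
\]
Except with probability $2TZe^{-L}$, this replay therefore satisfies $|R^J-\ip{u^J,m}|\le2L$ for all $t\in\N_T$ and $z\in\X_\zeta$.

\emph{Step 5: Conclusion.}
The events of Lemma~\ref{lem:folds}, Step~3 and Step~4 hold together except with probability $(2TJ+2J+2TZ)e^{-L}\le\delta$. Assume that they hold. At the end of each round, the bracket in \eqref{eq:est} equals $R^J-\sum_lr^l$, and $|r^l|\le146L$ for every $l$. By Step~4 and \eqref{eq:weights}, the bracket differs from $\sqrt Lf(z)/(S\,s_t(z))$ by at most $146(J-1)L+3L\le146JL$. Lemma~\ref{lem:folds} and $146\sqrt{2e}<341$ now yield
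\begin{equation}\label{eq:ongrid}
|f(z)-\hat\mu_t(z)|\le146J\sqrt L\,S\,s_t(z)\le\beta\,\sigma_t(z)\qquad\text{for all }z\in\X_\zeta,\ t\in\N_T.
\end{equation}
Taking $z=[x]$ and using \eqref{eq:grid} proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:anytime}}\label{app:anytime}

For $n\ge1$, let $T_n=2^{2^n}$ and $\pi_n=1/(n(n+1))$, so that $\sum_n\pi_n=1$. Assign each output independently to pool $n$ with probability $\pi_n$. Instance $n$ of the estimator uses horizon $T_n$, share $\pi_n$, confidence parameter $\pi_n\delta$ and a smallest grid with constant $1/T_n$. It divides pool $n$ uniformly among its folds and gives label $0$ to all other outputs. In round $t$, publish the estimate of the first instance with $T_n\ge t$.

Fix $n$. Up to round $T_n$, only instances $1,\dots,n$ publish. The estimates of the first $n-1$ instances are functions of the inputs, of the outputs outside pool $n$, and of the further assignment of these outputs to pools and folds. This assignment can be generated from independent randomness included in $\omega_0$. Hence Assumption~\ref{as:loop} holds for instance $n$, and its bound fails with probability at most $\pi_n\delta$. Take a union bound over $n$.

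The instance used in round $t$ has $t\le T_n\le4t^2$ and $\pi_n^{-1/2}=O(\ln\ln(16t))$. Substituting these into \eqref{eq:beta} gives the stated $\beta_t$.\qed

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

\emph{Construction.}
Put $v^2=J\sigma_M^2$. In round $t$, draw independent $W_{t,1},\dots,W_{t,J}\sim\mathcal N(0,v^2)$ with average $\overline W_t$, and set $y_t^j=y_t+W_{t,j}-\overline W_t$. The errors $\varepsilon_t^j=y_t^j-f(x_t)$ are jointly Gaussian, and for fixed $t$ their covariances are $\sigma_M^2+v^2(\ind{j=j'}-1/J)=v^2\ind{j=j'}$. So all $\varepsilon_t^j$ are independent $\mathcal N(0,v^2)$. Write $D^l=y^{l+1}-y^l=\varepsilon^{l+1}-\varepsilon^l\in\R^T$.

Let $\theta=v\sqrt{32L}$, and let $u(t,z)$ be $\mathbf h_t(z)/\norm{\mathbf h_t(z)}$ padded with zeros, with $u=0$ if $\mathbf h_t(z)=0$. Start with $a^l=0$ and use the residuals $r^l=\ip{u,D^l-a^l}$. In round $t$, while some pair $(l,z)$ has $|r^l(t,z)|>\theta$, take the first such pair and add $\theta\sgn(r^l)\,u$ to $a^l$. Then let $\hat{\mathbf y}_t$ consist of the first $t$ entries of $y^1+\sum_la^l$.

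\emph{Contraction.}
Each correction of link $l$ increases
\[
P^l=\ip{a^l,D^l}-\tfrac12\norm{a^l}^2\le\tfrac12\norm{D^l}^2
\]
by $\theta|r^l|-\theta^2/2\ge\theta^2/2$. So the procedure terminates. Let $N_j$ again count the corrections on links $l\ge j$. Then $N_1\theta^2\le\sum_l\norm{D^l}^2\le4\sum_j\norm{\varepsilon^j}^2$. By the standard chi-squared tail bound, $\sum_j\norm{\varepsilon^j}^2\le v^2(2JT+3L)$ except with probability $e^{-L}$. Since $J\le2L$, this gives $N_1<T$.

Define replays as in Step~1 of Appendix~\ref{app:main}, with $\mathcal G_j$ generated by $\omega_0$ and $\varepsilon^1,\dots,\varepsilon^{j-1}$. In a replay $(j,w)$, the vectors $a^l$ are $\mathcal G_j$-measurable. Hence $\sum_{l\ge j}\ip{a^l,D^l}$ is conditionally centered Gaussian with variance at most $4v^2\sum_{l\ge j}\norm{a^l}^2$, and
\[
\E\exp\Big(\sum_{l\ge j}P^l/(4v^2)\Big)\le1.
\]
The union bound over transcripts shows that, except with probability $2Je^{-L}$, the true run satisfies $N_j\theta^2/2\le4v^2L(N_{j-1}+1)$ for $j=2,\dots,J-1$. This reads $N_j\le(N_{j-1}+1)/4$, which for nonnegative integers implies $N_j\le N_{j-1}/2$. Thus $N_{J-1}=0$, and the true run equals the replay $(J,\emptyset)$.

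\emph{Conclusion.}
In that replay, $|\ip{u,\varepsilon^J}|\le v\sqrt{2L}\le\theta$ for all $(t,z)$, except with probability $2TZe^{-L}$. The three failure probabilities sum to at most $\delta$. Outside these events, with $\mathbf f_t=[f(x_i)]_{i\le t}$,
\[
|\mathbf h_t(z)^\top(\hat{\mathbf y}_t-\mathbf f_t)|=\norm{\mathbf h_t(z)}\,\Big|\ip{u,\varepsilon^J}-\sum_lr^l\Big|\le J\theta\norm{\mathbf h_t(z)}\le6J^{3/2}\sqrt L\,\sigma_M\norm{\mathbf h_t(z)}.
\]
Finally, as in \citet{teutsch},
\[
|f(z)-\mathbf h_t(z)^\top\mathbf f_t|^2\le B^2\big(k(z,z)-2\mathbf k_t(z)^\top\mathbf h_t(z)+\mathbf h_t(z)^\top\mathbf K_t\mathbf h_t(z)\big)=B^2\tilde\sigma_t^2(z).
\]
Adding the two bounds at $z=[x]$ and using \eqref{eq:grid} completes the proof.\qed

\end{document}
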